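# Reducing Regular Random $k$-SAT of Large Constant Degree to Uniform Random $k$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular random $k$-SAT formulas, in which every literal occurs $\lfloor r\rfloor$ or $\lceil r\rceil$ times, are studied because solvers find them harder than uniform random formulas. We prove that for large constant $r$ a small shift of the clause density removes any extra hardness. Suppose that $r/\ln r$ exceeds a constant times $k^3$. We give a randomized polynomial-time algorithm that adds variables and clauses to a regular formula, alters none of its clauses, and outputs a formula whose law is contiguous to the uniform model. The density grows by a factor $1+O(k^{3/2}\sqrt{\ln r/r})$. Hence every algorithm that solves uniform formulas with high probability at the larger density also solves regular formulas exactly. For large $k$, the polynomial-time threshold of the regular model is therefore at least $1-O(k^22^{-k/2})$ times that of the uniform model. We also give a converse reduction, which loses a small fraction of the clauses.

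## 1 Regular Formulas and Computational Hardness

A formula with $m$ clauses has $km$ *slots*, $k$ in each clause, and every slot holds a literal. We fix $k\ge3$. The density is the number of clauses per variable, and all densities are fixed rational numbers. In the *uniform* model, the slots receive independent uniform literals.

For the *regular* model with $n$ variables and density $\alpha$, put $r=k\alpha/2$. Let $\Lambda$ be the distribution on $\{\lfloor r\rfloor,\lceil r\rceil\}$ with mean $r$, and let $g\in\{1,2\}$ be the size of its support. For each $d$ in the support, $n_d=\Lambda_dn+O(1)$ variables have $d$ copies of each of their two literals. We assume that $k$ divides the total number of copies. The copies are placed in the slots by a uniformly random bijection. Both models allow a variable to repeat within a clause; Section 4 shows that this convention does not affect our main result.

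Boufkhad, Dubois, Interian and Selman [2] introduced the regular model and found by experiment that its instances are harder than uniform ones. Motivated by this, Rathi, Aurell, Rasmussen and Skoglund [1] bounded its satisfiability threshold by the first and second moment methods. For large $k$, the strictly regular threshold was later located in [3], and the law of the number of solutions was found in [4]. The uniform threshold has recently been determined for every $k\geq 3$ [5].

These results concern the existence of solutions. They leave open the question behind the model: can regular formulas be hard at densities where uniform formulas are easy? We know of no earlier reduction that settles it for exact solutions. Changing about an $r^{-1/2}$ fraction of the slots makes a regular formula uniform, but a solution of the new formula may violate linearly many original clauses.

We show that nothing needs to be changed. Let $r\ge3$ and $r/\ln r\ge Kk^3$, where $K$ is an absolute constant. In polynomial time, a regular formula of density $\alpha$ can be padded to a formula of density
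$$\bigl(1+Kk^{3/2}\sqrt{\ln r/r}\,\bigr)\alpha$$
on at most $(1+r^{-10})n$ variables. Every event that holds with high probability (w.h.p.) in the uniform model holds w.h.p. for the padded formula (Theorem 1). Any solver that succeeds w.h.p. on uniform formulas can thus be used as a black box, both for satisfiability and for Not-All-Equal (NAE) satisfiability (Theorem 2). Theorem 3 gives an approximate converse. The condition on $r$ reaches satisfiable densities only for large $k$, so we make no claim about the experiments at $k=3$.

The closest earlier work concerns the sandwich conjecture of Kim and Vu [6], proved in [7]. It couples a random regular graph of degree $d\gg\log n$ with binomial random graphs of nearly the same density. For hypergraphs, [8] embeds the Erdős–Rényi model in the regular one, again for $d\gg\log n$. For bounded $d$, the binomial host graph in [9] has average degree of order $\log n$. Our reduction needs bounded degree, clauses of length at least three, exactly balanced signs and an efficient algorithm.

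Proving contiguity of a planted model by a second moment is a classical idea [10], related to quiet planting [11]. The difficulty here is that the host formula is irregular, so the plain count of its regular subformulas is sensitive to its local structure. We weight the subformulas by a rule of offers and acceptances, loosely modelled on stable matchings [12]. The rule cancels this sensitivity exactly.

The next section describes the rule and the padding algorithm.

## 2 Padding via First Moment

The letters $C,c$ denote positive absolute constants. From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$ and $r$. Let $A$ be a sufficiently large absolute constant, on which $C$ and $c$ do not depend. Assume $r\ge3$ and $r/\ln r\ge A^2k^3$, and put
$$\varepsilon=\sqrt{\frac{Ak\ln r}{r}},\qquad \mu=(1+\varepsilon)r,\qquad \theta=\mathrm P\bigl(\mathrm{Poi}(\mu)\ge\lceil r\rceil\bigr)^2,$$
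$$a=\frac{\theta}{1+\varepsilon},\qquad b=a^{k-1},\qquad \lambda=\frac\mu b .$$
Then $k\varepsilon\le A^{-1/2}$, and the Chernoff bound gives $1-\theta\le r^{-100}$. Consequently
$$\varepsilon/2\le1-a\le2\varepsilon,\qquad 1-a\le 1-b\le2k\varepsilon,\qquad r\le\lambda<(1+2k\varepsilon)r. \tag{1}$$

Each slot will carry a *colour* $s\in\{11,10,01,00\}$. The first bit says whether the slot is *accepted*, and the second whether it is *offered*.

**The acceptance rule.** Suppose that the two literals of a variable have $O_+$ and $O_-$ offered slots. The variable draws a *quota* $d$ from $\Lambda$. It is *active* if $O_+,O_-\ge\lceil r\rceil$. An active variable accepts a uniformly random set of $d$ offered slots at each literal. An inactive variable accepts no offered slot. In either case, each unoffered slot of the positive literal is accepted independently with probability
$$\kappa=\frac{d}{O_++1}\,\mathbf 1\{O_++1\ge\lceil r\rceil,\ O_-\ge\lceil r\rceil\}.$$
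The negative literal is treated symmetrically. The rule is designed to have the following property.

> $(\star)$ An additional slot at the positive literal would be accepted with probability $\kappa$, whether or not it is offered.

The *profile* of a variable consists of its quota and, for each literal, the numbers $h_s$ of slots of each colour. Let $\nu$ be the law of the profile when each literal has an independent $\mathrm{Poi}(\lambda)$ number of slots, each slot is offered independently with probability $b$, and the rule is applied.

Under $\nu$, the counts $O_\pm$ are independent $\mathrm{Poi}(\mu)$ variables. For $j\geq1$ we have $E[\mathbf 1\{O_++1\ge j\}/(O_++1)]=\mathrm P(O_+\ge j)/\mu$, so $E\kappa=r\theta/\mu=a$. Let $\pi_1$ and $\rho_1$ be the Bernoulli laws with means $a$ and $b$, and let $p=\pi_1\otimes\rho_1$. Property $(\star)$ and the Mecke formula for Poisson processes give $Eh_s=\lambda p(s)$.

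Put $w_{00}=1-b$, and $w_s=1$ for the other colours. By (1),
$$\varepsilon w_s/4\le p(s)\le w_s^2. \tag{2}$$
Let $X\ge1$ be the least number such that, at both literals, the degree $D=\sum_sh_s$ and the colour counts satisfy
$$|D-\lambda|\le X\sqrt r,\qquad |h_s-Dp(s)|\le Xw_s\sqrt r .$$

**Lemma 1.** *Under $\nu$, we have $\mathrm P(X>x)\le Ce^{-cx^2}$ for $0\le x\le\varepsilon\sqrt r$, and $E(\kappa-a)^2\le C/r$.*

*Proof.* Let $1\le x\le\varepsilon\sqrt r/2$. Except with probability $Ce^{-cx^2}$, each literal has $\mu\pm x\sqrt r$ offered slots and $\lambda(1-b)\pm x\sqrt{r(1-b)}$ unoffered slots. The variable is then active, and $|\kappa-a|\le Cx/\sqrt r$.

Given these counts and the quota, $h_{00}$ is binomial. Its mean is within $Cx\sqrt r(1-b)$ of $\lambda p(00)$, and its variance is at most $Cr(1-b)^2$. Since $x\le\sqrt r(1-b)$, Bernstein's inequality puts it within $x\sqrt r(1-b)$ of its mean, except with probability $Ce^{-cx^2}$. The other counts are determined by these and by $h_{11}=d$, so $X\le Cx$. Rescaling $x$ proves the first claim. Integrating the tail of $|\kappa-a|$ proves the second, because $e^{-c\varepsilon^2r}\le1/r$. ∎

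Call a profile *good* if $X^2\le L_0\ln r$, and *bad* otherwise. We choose the absolute constant $L_0$ so that Lemma 1 gives
$$\nu(\text{bad})\le r^{-100}. \tag{3}$$
As $A$ is large, a good profile has $X\le\varepsilon\sqrt r$ and literal degrees in $[r/2,3r]$.

We now fix the sizes. Choose integers $N=n/\theta+O(1)$ and $m=2\lambda N/k+O(1)$, and put $M=km$. Since $\lambda a^k=r\theta$, we have $ma^k=\alpha n+O(1)$. We can therefore choose integers
$$m_j=m\binom kj a^j(1-a)^{k-j}+O(1),\qquad 0\le j\le k,$$
with sum $m$, such that $m_k$ is the number of clauses of the regular formula.

A colouring of the $M$ slots is *coherent* if a slot is offered exactly when the other $k-1$ slots of its clause are accepted. In a coherent colouring, the slots of colour $11$ form whole clauses. Let $\mathcal Y$ be the set of coherent colourings in which, for every $j$, exactly $m_j$ clauses have $j$ accepted slots. All members of $\mathcal Y$ have the same colour totals $t^0_s=Mp(s)+O(1)$.

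Let $\mathcal E$ be the following event for a list of $N$ profiles:

- for each $d$, exactly $n_d$ variables are active with quota $d$;
- the colour totals are $t^0$;
- the bad variables have at most $r^{-20}N$ slots in total.

Let $F$ be a formula with $N$ variables and $m$ clauses, and let $Y\in\mathcal Y$. Present the offers of $Y$ to the variables of $F$, and let them apply the rule independently. Let $W(F,Y)$ be the probability that they return exactly the acceptances of $Y$ and that $\mathcal E$ holds. Our random variable is
$$Z(F)=\sum_{Y\in\mathcal Y}W(F,Y),\qquad F\text{ uniform}.$$

The next lemma expresses both of its moments. Fix $j\in\{1,2\}$ and positive distributions $\pi,\rho$ on $\{0,1\}^j$. Given $j$ colourings, a slot has an acceptance vector $\sigma$ and an offer vector $\omega$ in $\{0,1\}^j$. Their *table* $t$ counts the slots with each value of $(\sigma,\omega)$.

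Let $\nu_\rho$ be the law obtained by giving each literal $\mathrm{Poi}(\lambda)$ slots with independent offer vectors of law $\rho$, and applying the rule independently in each coordinate. A profile now records the $j$ quotas and the table at each literal. Define
$$V(t)=\nu_\rho^{\otimes N}(\text{the total table is }t,\text{ and }\mathcal E\text{ holds in each coordinate}),$$
$$Q(t)=\prod_{\sigma,\omega}\mathrm P\bigl(\mathrm{Poi}(2\lambda N\pi(\sigma)\rho(\omega))=t(\sigma,\omega)\bigr).$$

**Lemma 2.** *If $Y_1,\dots,Y_j\in\mathcal Y$ have table $t$, then*
$$E\prod_{i=1}^jW(F,Y_i)=\frac{V(t)}{Q(t)}\prod_{\sigma,\omega}\pi(\sigma)^{t(\sigma,\omega)}.$$
*Each admissible list of profiles contributes in proportion to its $\nu_\rho^{\otimes N}$-probability.*

*Proof.* Fix an admissible list, and write $h_{\ell,e}$ for the count of $e=(\sigma,\omega)$ at the literal $\ell$. Exactly $\prod_et(e)!/\prod_{\ell,e}h_{\ell,e}!$ of the $(2N)^M$ formulas have these counts. For each of them, the rule returns the prescribed quotas and acceptances with the same probability $R$. On the other hand, the $\nu_\rho^{\otimes N}$-probability of the list is
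$$R\,\exp(-2\lambda N)\prod_{\ell,e}\frac{(\lambda\rho(\omega))^{h_{\ell,e}}}{h_{\ell,e}!}.$$
The contribution of the list is therefore its probability multiplied by
$$\exp(2\lambda N)\prod_e\frac{t(e)!}{(2\lambda N\rho(\omega))^{t(e)}}=\frac{\prod_e\pi(\sigma)^{t(e)}}{Q(t)}.$$
Summing over lists completes the proof. ∎

We use two standard local estimates for a sum of $N$ independent copies of a vector in $\mathbb Z^l$.

- **(L1)** If the vector has finite variance and the differences of its support generate $\mathbb Z^l$, then every lattice point within $O(1)$ of the mean of the sum has probability $\Theta(N^{-l/2})$.
- **(L2)** If the points of a fixed finite set that affinely spans $\mathbb R^l$ have probabilities bounded below, then every value of the sum has probability $O(N^{-l/2})$, uniformly over such laws.

**Lemma 3 (Padding).** *We have $EZ=\Omega(N^{(1-g-k)/2})$. There is an algorithm with polynomial expected running time which, given a random regular formula, outputs a formula that contains it up to renaming of variables. The output has density $Z/EZ$ with respect to the uniform model.*

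*Proof.* Under $\nu$, consider the vector formed by the numbers of slots of colours $10,01,00$ at a variable and the $g$ indicators of being active with a given quota. Its support contains zero and generates $\mathbb Z^{3+g}$, because each of the three counts can be increased by one at an active variable.

The first two conditions of $\mathcal E$ prescribe a value for the sum of these vectors within $O(1)$ of its mean. The third condition fails with exponentially small probability, by (3) and the Chernoff bound. Thus (L1) gives $\nu^{\otimes N}(\mathcal E)=\Omega(N^{-(3+g)/2})$.

Apply Lemma 2 with $\pi_1,\rho_1$. We have $Q(t^0)=O(N^{-2})$. By (L1), independent acceptance bits of law $\pi_1$ define a member of $\mathcal Y$ with probability $\Omega(N^{-k/2})$. Multiplying gives the bound on $EZ$.

The algorithm has four steps.

1. Draw $N$ profiles from $\nu$, and repeat until $\mathcal E$ holds.
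2. Draw $Y$ uniformly from $\mathcal Y$.
3. Identify the input variables of degree $d$ with the active variables of quota $d$. Write the input clauses into the $m_k$ clauses of colour $11$.
4. For each other colour, place the literal copies prescribed by the profiles into the slots of that colour by a uniformly random bijection.

Step 1 takes polynomially many trials in expectation. Since the input is a random regular formula, Step 3 also fills its slots by a uniformly random bijection. Hence, given $Y$ and the profiles, the output is uniform among the compatible formulas. By Lemma 2, the joint law of $(F,Y)$ is proportional to $W(F,Y)$. Summing over $Y$ finishes the proof. ∎

It remains to show that $EZ^2=O((EZ)^2)$.

## 3 Second Moment

We identify a pair of colours $(s,s')$ with $(\sigma,\omega)\in\{0,1\}^2\times\{0,1\}^2$. Two colourings of the same formula are slightly correlated, and the reference laws in Lemma 2 have to reflect this exactly.

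**Lemma 4.** *There are positive distributions $\pi,\rho$ on $\{0,1\}^2$, with marginals $\pi_1$ and $\rho_1$ respectively, such that $\tilde p=\pi\otimes\rho$ has the following properties.*

1. *Under $\nu_\rho$, the mean table of a variable is $2\lambda\tilde p$.*
2. *If the acceptance vectors in a clause are independent with law $\pi$ and the offers are coherent, then each slot has law $\tilde p$.*
3. *Pointwise, $|\pi-\pi_1^{\otimes2}|\le C/r$ and $|\rho-\rho_1^{\otimes2}|\le Ck/r$.*

*Proof.* Let $C$ be as in Lemma 1, and take $z$ with $|z-a^2|\le C/r$. Let $\rho_z$ have marginals $\rho_1$ and $\rho_z(1,1)=z^{k-1}$. It is positive because $k/r$ is much smaller than $\varepsilon^2$.

Let $\kappa,\kappa'$ be the values of $\kappa$ in the two coordinates under $\nu_{\rho_z}$. Each coordinate has law $\nu$, so Lemma 1 gives $|E\kappa\kappa'-a^2|\le C/r$. The continuous map $z\mapsto E\kappa\kappa'$ therefore has a fixed point $z$. Take $\rho=\rho_z$, and let $\pi$ have marginals $\pi_1$ and $\pi(1,1)=z$. Property 1 follows from $(\star)$ and the Mecke formula. The other two follow from the construction. ∎

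Since $k/(r\varepsilon^2)=1/(A\ln r)$, the laws $\pi$ and $\tilde p$ are within a factor $2$ of $\pi_1^{\otimes 2}$ and $p\otimes p$. In particular, $\tilde p\ge r^{-2}$.

We next estimate products over the slots of one variable. For a complex function $U$ of two colours, put
$$\|U\|=\sum_{s,s'}w_sw_{s'}|U(s,s')|+r\sum_s\Bigl|\sum_{s'}p(s)p(s')U(s,s')\Bigr|+r\sum_{s'}\Bigl|\sum_{s}p(s)p(s')U(s,s')\Bigr|.$$
Let $\mathcal G$ be the event that the variable is good in both coordinates. Define
$$G(U)=E\Bigl[\mathbf 1_{\mathcal G}\prod_i\bigl(1+U(s_i,s_i')\bigr)\Bigr].$$
The product runs over the slots of the variable. The expectation uses *independent* offers in the two coordinates, that is, the offer law $\rho_1^{\otimes2}$. The proof of part (a) below follows an approach to permanents used by Han and Niles-Weed [13].

**Lemma 5.** *There is an absolute constant $c_1>0$ such that:*

*(a) if $\|U\|\le c_1$, then $|G(U)|\le C$;*

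*(b) if $U$ is real and $U\ge-1$, then $G(U)\le r^{C(1+\|U\|)}$.*

*Proof.* Condition on the two single-coordinate profiles, both good, and let $X$ be the larger of their two values. The two literals are then independent. At a literal of degree $D$, the sequences $(s_i)$ and $(s_i')$ are independent uniform arrangements of given multisets.

Call a function of a colour *normalized* if, over each of these multisets, its mean has modulus at most $X/\sqrt D$ and its mean square is at most $1$. The constant $1/\sqrt D$ is normalized. So is $(\mathbf 1_s-p(s))/(Cw_s)$, because (2) and $X\le\varepsilon\sqrt r$ give $h_s/D\le Cw_s^2$.

Substitute $\mathbf 1_s=(\mathbf 1_s-p(s))+p(s)$ in $U=\sum U(s,s')\,\mathbf 1_s\otimes\mathbf 1_{s'}$. Since $w_s\sqrt D/p(s)\le Cr$, we obtain
$$U=\sum_j u_j\,f_j\otimes f_j',\qquad f_j,f_j'\text{ normalized},\qquad\sum_j|u_j|\le C\|U\|. \tag{4}$$

(a) We first claim that normalized functions $f_1,\dots,f_l$, with $1\le l\le D$, satisfy
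$$\Bigl|E\prod_{i=1}^lf_i(s_i)\Bigr|\le\Bigl(\frac{C(X+\sqrt l)}{\sqrt D}\Bigr)^l. \tag{5}$$
The expectation, multiplied by $D!/(D-l)!\ge(D/e)^l$, is the coefficient of $z_1\cdots z_l$ in
$$\prod_{j=1}^D(1+y_j),\qquad y_j=\sum_{i=1}^lz_if_i(s_j).$$
If all $|z_i|$ equal $1/(\sqrt D(X+\sqrt l))$, then $|\sum y_j|\le l$ and $\sum|y_j|^2\le l$. Using $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$, the product has modulus at most $e^{3l/2}$. Cauchy's coefficient estimate proves (5).

Now expand
$$E\prod_{i=1}^D\bigl(1+U(s_i,s_i')\bigr)=\sum_{l=0}^D\binom Dl E\prod_{i=1}^lU(s_i,s_i').$$
By (4) and (5), for any $\eta\in(0,1)$, the term with index $l\geq1$ has modulus at most
$$\bigl(C\|U\|(1+X^2/l)\bigr)^l\le(C\|U\|/\eta)^l\,e^{\eta X^2}.$$
By Lemma 1 we can choose an absolute $\eta$ with $E[\mathbf 1_{\mathcal G}e^{2\eta X^2}]\le C$. We then choose $c_1$ so that the sum is at most $2e^{\eta X^2}$. Multiplying over the two literals and averaging proves (a).

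(b) A uniform arrangement is a sequence of independent draws from its empirical distribution, conditioned on an event of probability at least $(D+1)^{-3}$. Let $\bar U$ be the mean of $U$ under the product of the two empirical distributions. As $1+U\ge0$, the conditional expectation at one literal is at most $(D+1)^6(1+\bar U)^D$. By (4), $D|\bar U|\le C\|U\|X^2\le C\|U\|\ln r$. This proves (b). ∎

Fix the table $t$ of two members of $\mathcal Y$, and write
$$q=t/M,\qquad \xi=q-\tilde p,\qquad J=\sum q\ln(q/\tilde p),\qquad\gamma=\frac1{200k},\qquad u=(1-\gamma)\,\xi/\tilde p .$$
The entries of $\xi$ sum to zero, and its row and column sums are $O(1/N)$. Also $\gamma\le1+u\le r^2$.

We give a profile the weight
$$H=\prod_i\bigl(1+u(s_i,s_i')\bigr),$$
with one exception: if $J>r^{-8}$ and $\mathcal G$ fails, we set $H=1$.

**Lemma 6.** *Under $\nu_\rho$, we have $\ln EH\le\gamma\lambda J+O(1/N)$, uniformly in $t$.*

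*Proof.* For complex $z$, let $S(z)$ and $B(z)$ be the $\nu_\rho$-expectations of $\prod_i(1+zu(s_i,s_i'))$ restricted to $\mathcal G$ and to its complement. Lemma 4 gives
$$S(0)+B(0)=1,\qquad S'(0)+B'(0)=2\lambda\sum\tilde p\,u=0. \tag{6}$$
Put $v=\rho/\rho_1^{\otimes2}-1$ and $U=(1+v)u$. Changing the law of the offers gives $S(z)=G(v+zU)$. The function $v$ has zero row and column means under $p\otimes p$, so
$$\|v\|\le Ck/(r\varepsilon^2)\le c_1/2.$$

We next bound $\|U\|$. Put $x=J/\varepsilon^2$. The inequality $q\ln(q/\tilde p)-q+\tilde p\ge\xi^2/(2\tilde p+2|\xi|)$ shows that, in each cell,
$$|\xi|\le\sqrt{2\tilde pJ}+2J. \tag{7}$$
Together with (2), this bounds the first sum in $\|U\|$ by $C(\sqrt x+x)$.

For the other two sums, note that $(p\otimes p)\,U=(1-\gamma)\,\xi\,\pi_1^{\otimes2}/\pi$. Use Lemma 4, (7), and the bounds $\tilde p(\sigma,\omega)\le\pi(\sigma)$ and $\pi\ge c\varepsilon^2$. They give
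$$\Bigl|\xi\Bigl(\frac{\pi_1^{\otimes2}}{\pi}-1\Bigr)\Bigr|\le\frac{C|\xi|}{r\pi}\le\frac{C(\sqrt x+x)}{r}.$$
The row and column sums of $\xi$ itself are $O(1/N)$. Hence
$$\|U\|\le C(\sqrt x+x)+O(1/N). \tag{8}$$

*Case 1: $\|U\|>c_1/4$.* For large $N$, (8) forces $x\ge c$, and so $J>r^{-8}$. Lemma 5(b) gives $EH\le1+S(1)\le r^{Cx}$.

*Case 2: $\|U\|\le c_1/4$.* By Lemma 5(a), the polynomial $S$ is bounded by $C$ on the disc of radius $c_1/(2\|U\|)\ge2$. Cauchy's estimate and (8) give
$$|S(1)-S(0)-S'(0)|\le C\|U\|^2\le Cx+O(1/N).$$

We claim that the contribution to $EH$ from outside $\mathcal G$ is within $J$ of $B(0)+B'(0)$. Let $D_*\sim\mathrm{Poi}(2\lambda)$ be the number of slots of the variable. We use (3) and the Cauchy–Schwarz inequality in each of two subcases.

- If $J>r^{-8}$, the contribution is $B(0)$, and $|B'(0)|\le r^2E[D_*\mathbf 1_{\mathcal G^c}]\le J$.
- If $J\le r^{-8}$, the contribution is $B(1)$. Pinsker's inequality gives $\max|u|\le r^2\sqrt J\le r^{-2}$. The Taylor remainder is then at most $r^4J\,E[D_*^2e^{D_*/r^2}\mathbf 1_{\mathcal G^c}]\le J$.

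This proves the claim. With (6), it gives $EH\le1+Cx+O(1/N)$.

In both cases,
$$\ln EH\le Cx\ln r+O(1/N)=\frac{CrJ}{Ak}+O(1/N).$$
The lemma follows for large $A$. ∎

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $k\ge3$, let $r=k\alpha/2\ge3$ satisfy $r/\ln r\ge Kk^3$, and let*
$$\beta\ge\bigl(1+Kk^{3/2}\sqrt{\ln r/r}\,\bigr)\alpha .$$
*For large $n$, an algorithm with polynomial expected running time maps a regular formula of density $\alpha$ on $n$ variables to a formula with $N\le(1+r^{-10})n$ variables and $\lfloor\beta N\rfloor$ clauses. The output contains every input clause, under a renaming of the variables known to the algorithm.*

*If the input is a random regular formula, then for every set $\mathcal B$ of formulas,*
$$\mathrm P(\text{output}\in\mathcal B)\le C_{k,r}\,\mathrm P(\text{uniform formula}\in\mathcal B)^{1/2}. \tag{9}$$
*Here the uniform formula has the same size as the output, and $C_{k,r}$ does not depend on $n$.*

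*Proof.* Take $K=A^2$. By (1), $m\le\lfloor\beta N\rfloor$ for large $n$. We run the algorithm of Lemma 3 and append independent uniform clauses. The density of the output with respect to the uniform model is still $Z/EZ$. By the Cauchy–Schwarz inequality and Lemma 3, it suffices to prove
$$EZ^2=O(N^{1-g-k}). \tag{10}$$
We use Lemma 2 with the laws of Lemma 4.

*The variables.* Fix a table $t$. Concavity of the logarithm gives
$$\sum t\ln(1+u)\ge(1-\gamma)MJ.$$
On the event defining $V(t)$, at most $2r^{-20}N$ slots belong to variables for which $\mathcal G$ fails. When $J>r^{-8}$, omitting these slots lowers the sum by at most $4r^{-20}N\ln r\le\gamma MJ$. On this event we therefore have $\prod H\ge e^{(1-2\gamma)MJ}$, where the product is over the $N$ variables.

Consider the tilted law $H\nu_\rho/EH$. The event defining $V(t)$ fixes the sum of a vector with $14+2g$ coordinates. These are the counts of all colour pairs other than $(11,00)$ and $(00,11)$, together with the $g$ activity indicators of each colouring.

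The support of this vector affinely spans $\mathbb R^{14+2g}$. Indeed, at a variable active in both colourings, any one of the $14$ counts can be increased alone, with the two omitted counts adjusted to preserve the quotas. Moreover, each colouring can be inactive, or active with any permitted quota, whatever the state of the other.

For each fixed profile, $H/EH$ is bounded below uniformly in $t$. Hence (L2) bounds the tilted probability of the event by $O(N^{-7-g})$. Undoing the tilt and using Lemma 6,
$$V(t)\le O(N^{-7-g})\,(EH)^Ne^{-(1-2\gamma)MJ}\le O(N^{-7-g})\,e^{-(1-3\gamma)MJ}.$$
Since $2\lambda N=M+O(1)$, Stirling's formula gives $Q(t)=\Omega(N^{-8})e^{-MJ}$. Lemma 2 now yields
$$EZ^2\le O(N^{1-g})\;E_\pi\bigl[\mathbf 1\{Y,Y'\in\mathcal Y\}\,e^{3\gamma MJ}\bigr]. \tag{11}$$
Under $E_\pi$, the slots have independent acceptance vectors of law $\pi$, and $Y,Y'$ are the resulting coherent colourings.

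*The clauses.* Split the clauses into two nearly equal groups. Let $J_1,J_2$ be the relative entropies of their normalized tables with respect to $\tilde p$. By convexity, $J\le\max(J_1,J_2)$.

In one clause, the fraction of slots in a given cell lies in $[0,1]$. By Lemma 4, its mean is the corresponding entry of $\tilde p$. If group $i$ has $m'$ clauses, the Chernoff bound applied to each of the $16$ cells gives
$$\mathrm P_\pi(m'J_i\ge y)\le32e^{-y/16}.$$
Since $3\gamma M\le9m'/200$ and $9/200<1/16$, it follows that $E_\pi e^{3\gamma MJ_i}=O(1)$.

Given group $i$, the condition $Y,Y'\in\mathcal Y$ prescribes $2k$ counts in the other group: the numbers of clauses with $1,\dots,k$ accepted slots in each colouring. All combinations of the two acceptance numbers have positive probability. By (L2), the conditional probability of the condition is $O(N^{-k})$.

Using $e^{3\gamma MJ}\le e^{3\gamma MJ_1}+e^{3\gamma MJ_2}$, the expectation in (11) is $O(N^{-k})$. This proves (10). ∎

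We turn to the consequences for algorithms.

## 4 Bounds on Algorithmic Threshold

Let $\alpha^{\rm alg}_{\rm reg}(k)$ be the supremum of the densities at which some randomized polynomial-time algorithm finds a satisfying assignment of a regular formula w.h.p. Define $\alpha^{\rm alg}_{\rm uni}(k)$ likewise for the uniform model. Neither value is known, but Theorem 1 compares them without any complexity assumption.

**Theorem 2.** *(a) Let $k,\alpha,\beta$ be as in Theorem 1. Suppose that an algorithm finds a satisfying (resp. NAE-satisfying) assignment of a uniform formula of density $\beta$ w.h.p. in time $T(N)$, where $T$ is nondecreasing. Then a satisfying (resp. NAE-satisfying) assignment of a regular formula of density $\alpha$ can be found w.h.p. in time*
$$T\bigl((1+r^{-10})n\bigr)+\mathrm{poly}(n).$$

*(b) For all sufficiently large $k$,*
$$\alpha^{\rm alg}_{\rm reg}(k)\ge\bigl(1-Kk^22^{-k/2}\bigr)\,\alpha^{\rm alg}_{\rm uni}(k).$$

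*Proof.* (a) Pad the input, run the given algorithm, and restrict its answer to the input variables. By Markov's inequality, the padding finishes in polynomial time w.h.p.

Let $f(F)$ be the probability that the given algorithm fails on $F$. For uniform $F$ we have $Ef=o(1)$. Apply (9) to $\mathcal B=\{F:f(F)>\sqrt{Ef}\}$, whose uniform probability is $o(1)$. The algorithm therefore fails on the padded formula with probability $o(1)$.

(b) Coja-Oghlan [14] proved that $\alpha^{\rm alg}_{\rm uni}(k)\ge(1-o_k(1))2^k\ln k/k$. For large $k$, every density $\alpha\ge\alpha^{\rm alg}_{\rm uni}(k)/2$ thus has $r\ge2^k$. The condition on $r$ then holds, and $k^{3/2}\sqrt{\ln r/r}\le k^22^{-k/2}$. Apply (a) with solvable densities $\beta$ approaching $\alpha^{\rm alg}_{\rm uni}(k)$, and with $\alpha$ just below $(1-Kk^22^{-k/2})\beta$. ∎

In particular, $\alpha^{\rm alg}_{\rm reg}(k)\ge(1-o_k(1))2^k\ln k/k$, and any future improvement of the leading term for uniform formulas carries over.

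Theorems 1 and 2 also hold when repeated variables within a clause are forbidden in both models. A regular formula has no such clause with probability bounded away from zero, so conditioning the input changes only $C_{k,r}$. We then redraw each offending output clause uniformly among the legal clauses. This leaves the input clauses untouched and maps the uniform model to its legal version.

The order $\sqrt{\ln r/r}$ in Theorem 1 is necessary for a padding that adds so few variables. By (9), the literal degrees of the output have limiting empirical law $\mathrm{Poi}(k\beta/2)$. At most an $r^{-10}$ fraction of them are below $\lfloor r\rfloor$. The Poisson lower tail then forces $\beta\ge(1+c\sqrt{\ln r/r})\alpha$.

Exact containment is impossible in the other direction, since a uniform formula has linearly many literals of degree above $\lceil r\rceil$. The following approximate statement adapts the sequential coupling of [6, 8].

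**Theorem 3.** *Let $r=k\alpha/2\ge3$ and $L\ge\ln r$, and let*
$$0<\beta\le\bigl(1-25k\sqrt{L/r}\,\bigr)\alpha.$$
*An algorithm with polynomial expected running time maps a uniform formula of density $\beta$ on $n$ variables to a formula with exactly the regular law of density $\alpha$. W.h.p. the output contains all but $e^{-L}n$ of the input clauses.*

*Consequently, an algorithm that solves regular formulas of density $\alpha$ w.h.p. yields one that w.h.p. satisfies all but $e^{-L}n$ clauses of a uniform formula of density $\beta$.*

*Proof.* Generate the $m^*$ clauses of the regular formula in order. Before step $j$, a literal has on average $x_j=k(m^*-j+1)/(2n)$ unused copies. Let $R_j$ be the conditional law of the next clause in the regular model, and put
$$\eta_j=\min\{1,10k\sqrt{L/x_j}\}.$$

At step $j$, propose a blank with probability $\eta_j$. Otherwise propose the next input clause, or a fresh uniform clause if the input is exhausted. Choose the output clause by a maximal coupling of the proposal with $R_j$. This takes polynomial time, as there are $(2n)^k$ possible clauses, and it produces exactly the regular law.

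We have $\sum_j\eta_j\le(20+o(1))k\sqrt{L/r}\,m^*$. So w.h.p. every input clause is proposed.

Consider a step with $\eta_j<1$, so that $x_j>100k^2L$. Call a literal *low* if it has fewer than $x_j-9\sqrt{Lx_j}$ unused copies. Its number of unused copies is hypergeometric, with mean within $2$ of $x_j$. It is therefore low with probability at most $e^{-30L}$.

A transposition of the underlying bijection changes the number of low literals by at most two. By Azuma's inequality, w.h.p. the fraction of low literals is at most $2e^{-30L}$ at all these steps.

A clause of distinct literals, none of them low, has $R_j$-probability at least $(1-\eta_j)(2n)^{-k}$. The coupling always keeps such a proposal. Thus each step loses a proposed clause with conditional probability at most $2ke^{-30L}+O(1/n)$. A second application of Azuma's inequality bounds the total loss w.h.p. by $(4re^{-30L}+o(1))n\le e^{-L}n$. ∎

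Three questions remain open. Theorem 2 gives no information for small $k$. It also gives none so close to the satisfiability threshold that the padded density exceeds the uniform threshold. Finally, we do not know whether some reduction other than containment can make Theorem 3 exact.
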